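\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Problem}{Problem}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Optimal Approximation Ratios for\\ Multivariate Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence area assigns an interval to each variable so that all but $k$
data vectors miss at most $l$ intervals. The goal is to minimize the total
width. Korpela, Oikarinen, Puolam\"aki and Ukkonen gave an
$(l+1)$-approximation for one-sided areas with $k=0$. They asked for a
two-sided version and for a ratio independent of $l$. We answer both questions
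and remove the restriction on $k$. For one-sided areas we obtain the ratio
$\max\{k,l\}+1$. For two-sided areas with $k=0$ we obtain the ratio $l+1$ in
time $(l+1)^{O(l)}$ times a polynomial. If $k$ and $l$ may be exceeded by a
factor $1+\varepsilon$, then two-sided areas can be approximated in polynomial
time within any constant above $1+1/\varepsilon$, for all $k$ and $l$. Under
standard hypotheses both two-sided ratios are optimal, and so is the one-sided
ratio when $k\le l$.
\end{abstract}

\section{Introduction}

A band drawn around a collection of curves is a simple summary of the data. To
be informative, the band should be narrow, and it should ignore two kinds of
anomalies: curves that are unusual throughout, and short excursions of
otherwise ordinary curves. The \textsc{CombCI} problem of Korpela et
al.~\cite{KOPU} has one budget for each kind. Given $n$ vectors with $m$
variables, it asks for intervals of least total width such that, after $k$
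vectors are discarded, every remaining vector misses at most $l$ intervals.

The problem is NP-hard. The approximation guarantee of
\cite[Theorem~4.2]{KOPU} is $l+1$, and it applies only if $k=0$ and the lower
endpoints are given in advance. Two questions were left open there: can both
endpoints be optimized, and can the ratio be made independent of $l$? Two
examples show what is at stake.

\subsection*{Example 1: large budgets.}
The stock market experiment of \cite{KOPU} has $n=400$, $k=40$ and $l=125$.
The earlier theorem does not apply, and with $k=0$ it would give the ratio
$126$. Suppose that the band must contain a given center curve.
Theorem~\ref{thm:one}(ii) below then gives a band at most $7$ times as large as
the optimum. This band keeps $l=125$ and discards at most $47$ vectors.

\subsection*{Example 2: locating the intervals.}
Let $k=0$ and $l=1$, and take the vectors $(0,1)$, $(0,2)$, $(0,3)$ and
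$(5,7)$. The only solution of size zero is the point $(0,7)$. It is neither a
data vector nor a coordinatewise median, so a method that grows a band around
such a center has an unbounded ratio. In the two-sided problem, finding the
center is a task of its own.

\subsection*{Contributions}
We allow the output to use budgets $k'\ge k$ and $l'\ge l$, and we compare it
with the optimum for $k$ and $l$. The central quantity is
\[
\rho^*=\max\Big\{\frac{k'+1}{k'+1-k},\ \frac{l'+1}{l'+1-l}\Big\}.
\]
Applying threshold rounding to each budget in turn gives the product of these
two fractions. We show that their maximum suffices.
\begin{itemize}
\item We approximate the one-sided problem within $\rho^*$. Without slack this
  is $\max\{k,l\}+1$. If $k$ is a fixed fraction of $n$, then a small relative
  slack in $k$ alone gives a constant ratio for every $l$.
\item We approximate the two-sided problem within $(1+\eta)\rho^*$ in
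  polynomial time, for any fixed $\eta>0$ and any fixed relative slack in $l$.
\item We approximate the two-sided problem with $k=0$ within $l+1$, without
  slack, in time $(l+1)^{O(l)}$ times a polynomial.
\item We prove conditional lower bounds that match both terms of $\rho^*$ and
  the factor $(l+1)^{O(l)}$.
\end{itemize}
Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:def} sets up the
problem. The results are stated in Sec.~\ref{sec:theory} and the algorithms in
Sec.~\ref{sec:alg}. Sec.~\ref{sec:concl} discusses what remains open. The
proofs are in the appendix.

\section{Related work}\label{sec:related}

The case $l=0$ was studied in \cite{KPG}, and exact methods based on constraint
optimization appear in \cite{BOJP}. For $l=0$, Tatti~\cite{Tatti} gave a
$(\sqrt n+1)$-approximation and showed that the problem contains minimum
$k$-union. For the latter a ratio of about $n^{1/4}$ is known and is
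conjectured to be optimal~\cite{CDM}. A constant ratio is therefore not
expected without slack in $k$.

Two special cases of our one-sided theorem follow from standard methods. For
$l=0$, the tradeoff between $k'$ and size comes from threshold rounding, as for
unbalanced cuts~\cite{HKPS}. For $k=0$, the ratio $O(\log n)$ comes from greedy
submodular cover~\cite{Wolsey}. When both budgets are present, the closest
problem is partial set multicover, in which a fixed fraction of the elements
must each be covered a prescribed number of times. If a further $\varepsilon$
fraction may be lost, Shi et al.~\cite{Shi} obtain the ratio
$O(r_{\max}\log^2 n/\varepsilon)$, where $r_{\max}$ is the largest requirement.
Ran et al.~\cite{Ran} replace $r_{\max}$ by a logarithmic factor. Our analysis
gives $O(1/\varepsilon)$; see Sec.~\ref{app:cor}.

A two-sided area of size zero is a solution of \textsc{Closest-String}. That
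problem is NP-hard~\cite{FL} and fixed-parameter tractable in the
radius~\cite{GNR}. It has approximation schemes for the radius~\cite{LMW}, also
with outliers~\cite{Ma,BLLPW}. These results do not deal with intervals of
positive width.

We use several known techniques. Our linear program is close to that of
\cite{Shi}, and scaling such a program before randomized rounding is familiar
from \cite{BGK}. We round by the pipage method~\cite{AS} with concave
pessimistic estimators~\cite{Rag,HO}, after guessing the costliest parts of the
optimum as in \cite{GKS}. Our second algorithm takes the choice of a few
representative vectors from \cite{LMW} and uses a weak regularity argument in
the style of \cite{FK}. Our third algorithm combines local-ratio
growth~\cite{BE} with a search that corrects a data vector one position at a
time, as in \cite{GNR}.

Our lower bounds rest on \cite{BK,Man,LMS}. For one-sided areas with $l'=l$,
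the bound $l+1$ is immediate from the hardness of hypergraph vertex cover. This
hardness holds under the Unique Games Conjecture (UGC)~\cite{KR}, and for
$l\ge3$ under $\mathrm P\ne\mathrm{NP}$~\cite{KM}. A proof of the UGC has been
announced~\cite{OAI}; we keep it as a hypothesis.

\section{Problem definition}\label{sec:def}

The data are vectors $x_1,\dots,x_n\in\mathbb Q^m$, and $|X|$ denotes the bit
length of the input. We write $a_+=\max\{a,0\}$.

\begin{Definition}
An \emph{area} is a tuple $(I_1,\dots,I_m)$ of nonempty closed intervals. Its
\emph{size} is $\sum_j|I_j|$. The \emph{error set} of a vector $x$ is
$\{j:x(j)\notin I_j\}$, and the \emph{error} of $x$ is the cardinality of this
set. In a \emph{$(k,l)$-area}, at most $k$ data vectors have error greater
than $l$.
\end{Definition}

\begin{Problem}[\textsc{CombCI} \cite{KOPU}]
Given the data and integers $0\le k<n$ and $0\le l<m$, find a $(k,l)$-area of
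minimum size.
\end{Problem}

We call this problem \emph{two-sided}. In the \emph{one-sided} problem the data
are nonnegative and every interval has the form $[0,u(j)]$. In either problem,
$\OPT$ is the minimum size and $(I_1^*,\dots,I_m^*)$ is a fixed optimal area.
The \emph{inliers} are the data vectors whose error in this area is at most
$l$. We may assume that the endpoints of $I_j^*$ are data values at position
$j$, or zero in the one-sided case.

\begin{Definition}
Given integers $k'\ge k$ and $l'\ge l$, an algorithm has \emph{ratio $\lambda$
with budgets $(k',l')$} if it returns a $(k',l')$-area of size at most
$\lambda\,\OPT$. If no budgets are mentioned, they are $(k,l)$. We put
\[
\rho(a,a')=\frac{a'+1}{a'+1-a},\qquad
\rho^*=\max\{\rho(k,k'),\rho(l,l')\}.
\]
\end{Definition}

Note that $\rho(a,a)=a+1$ and
$\rho(a,\lfloor(1+\varepsilon)a\rfloor)<1+1/\varepsilon$.

The two versions are linked by \emph{anchoring} at a point $c$. Replace each
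data vector $x$ by the $2m$ numbers $(x(j)-c(j))_+$ and $(c(j)-x(j))_+$. The
one-sided areas of the new data correspond to the two-sided areas that contain
$c$, with the same sizes and errors.

\section{Theoretical results}\label{sec:theory}

All our algorithms are deterministic.

\subsection{One-sided areas}

\begin{Theorem}\label{thm:one}
Given a one-sided instance, an integer $l'\ge l$ and a rational $\lambda>1$,
one can find in time $|X|^{O(1+1/(\lambda-1))}$ a one-sided area of size at
most $\lambda\,\OPT$ in which the number $f$ of data vectors with error greater
than $l'$ satisfies
\begin{enumerate}
\item[(i)] $f\le k'$ for every integer $k'\ge k$ such that $\lambda\ge\rho^*$;
\item[(ii)] $f\le k+k/(\lambda-1)+ne^{1-\lambda}$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor}
The following ratios are attainable in polynomial time for one-sided
\textsc{CombCI}:
\begin{enumerate}
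\item[(a)] $\max\{k,l\}+1$;
\item[(b)] $O(1+\sqrt k+\min\{l,\log n\})$;
\item[(c)] $1+\lceil\max\{2/\varepsilon,\ln(2/(\alpha\varepsilon))\}\rceil$
  with budgets $(\lfloor(1+\varepsilon)k\rfloor,l)$, if
  $\alpha,\varepsilon>0$ and $k\ge\alpha n$.
\end{enumerate}
These bounds and Theorem~\ref{thm:one} also hold for two-sided
\textsc{CombCI}, with the running time multiplied by $(nm+1)^{l+1}$.
\end{Corollary}

Theorem~4.2 of \cite{KOPU} is the one-sided case of (a) with $k=0$. The ratio
in (c) does not depend on $l$, $m$ or $n$.

\subsection{Two-sided areas}

The factor $(nm+1)^{l+1}$ comes from trying all relevant anchors. The next two
theorems avoid this enumeration.

\begin{Theorem}\label{thm:two}
Fix $\varepsilon,\eta>0$. There is a polynomial time algorithm for two-sided
\textsc{CombCI} that has ratio $(1+\eta)\rho^*$ with any budgets $k'\ge k$ and
$l'\ge\lfloor(1+\varepsilon)l\rfloor$. Here $k,l,k',l'$ are all part of the
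input.
\end{Theorem}

In particular, if both budgets are relaxed by the factor $1+\varepsilon$, the
ratio is at most $(1+\eta)(1+1/\varepsilon)$.

\begin{Theorem}\label{thm:fpt}
Two-sided \textsc{CombCI} with $k=0$ can be approximated within $l+1$ in time
$(l+1)^{O(l)}|X|^{O(1)}$.
\end{Theorem}

\subsection{Lower bounds}

\begin{Theorem}\label{thm:hard}
Fix $\eta>0$. Statements (a) and (b) hold for both versions of
\textsc{CombCI}, even with $0/1$ data.
\begin{enumerate}
\item[(a)] Fix $k\le k'$ and $1\le l\le l'$. Under the UGC, ratio
  $\rho(l,l')-\eta$ with budgets $(k',l')$ is NP-hard.
\item[(b)] Fix $l\le l'$ and a rational $\varepsilon>0$, and let $k$ be part of
  the input. Under the Small Set Expansion Hypothesis (SSEH), ratio
  $1+1/\varepsilon-\eta$ with budgets $(\lfloor(1+\varepsilon)k\rfloor,l')$ is
  NP-hard.
\item[(c)] For the two-sided problem with $k=0$ and $l$ part of the input,
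  every finite ratio is NP-hard. Under the Exponential Time Hypothesis (ETH),
  no finite ratio is attainable in time $2^{o(l\log l)}|X|^{O(1)}$.
\end{enumerate}
\end{Theorem}

The SSEH implies the UGC~\cite{RS}. Under the SSEH, the approximation threshold
for fixed $l\le l'$ and $k'=\lfloor(1+\varepsilon)k\rfloor$ is thus exactly
$\max\{1+1/\varepsilon,\rho(l,l')\}$. Part (a) shows that a constant ratio for
all $l$ requires some slack. Part (c) shows that Theorem~\ref{thm:two} cannot
be extended to $\varepsilon=0$, and that the dependence on $l$ in
Theorem~\ref{thm:fpt} is optimal up to the constant in the exponent.

\section{Algorithms}\label{sec:alg}

Each algorithm runs through a set of guesses and returns the smallest area that
it finds.

\subsection{Scaled rounding ({\sc sr})}

This is the algorithm of Theorem~\ref{thm:one}. It has four stages.

\emph{Guessing.} Let $S_j=\{0,x_1(j),\dots,x_n(j)\}$. Guess a set $G$ of
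$\min\{m,\lceil1/(\lambda-1)\rceil\}$ positions and a bound $u(j)\in S_j$ for
each $j\in G$. Let $w$ be the least of these bounds. For $j\in G$ replace $S_j$
by $\{u(j)\}$. For $j\notin G$ delete from $S_j$ the values above $w$.

\emph{Relaxation.} The unknowns are numbers $z_i\in[0,1]$ and, for each $j$,
the distribution of a random bound $U_j\in S_j$. With
$q_i(j)=\Pr[U_j\ge x_i(j)]$, minimize $\sum_j\E U_j$ subject to
\begin{equation}\label{eq:lp}
\sum_i(1-z_i)\le k,\qquad
\sum_j\big(z_i-q_i(j)\big)_+\le l z_i\quad\text{for all }i.
\end{equation}
This is a linear program once auxiliary variables are added for the positive
parts. If it is infeasible, skip the guess.

\emph{Scaling.} Define $U_j'\in S_j$ by
$\Pr[U_j'\ge s]=\min\{1,\lambda\Pr[U_j\ge s]\}$, and put
$p_i(j)=\Pr[U'_j\ge x_i(j)]$. Set
\[
T_i=\{j:\lambda q_i(j)<1\},\qquad \mu_i=\lambda z_i,\qquad d_i=|T_i|-l .
\]
These three quantities stay fixed from now on, while the $p_i(j)$ change with
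the distributions. Define $\Phi_i$ by the first case that applies:
\begin{equation}\label{eq:phi}
\Phi_i=\begin{cases}
0&\text{if }|T_i|\le l',\\
1&\text{if }\mu_i<1,\\
\frac1{l'+1}\sum_{j\in T_i}(1-p_i(j))&\text{if }\lambda\ge\rho(l,l'),\\[2pt]
s_i^{1-d_i}\prod_{j\in T_i}\big(1-(1-s_i)p_i(j)\big)&\text{otherwise.}
\end{cases}
\end{equation}
In the last case $s_i=(d_i-1)/(\mu_id_i)\in[0,1)$ and $0^0=1$. Let
$\Phi=\sum_i\Phi_i$.

\emph{Rounding.} While two of the $U_j'$ are nonconstant, choose support points
$a<a^+$ of the first and $b<b^+$ of the second. Move probability
$\theta/(a^+-a)$ from $a$ to $a^+$, and probability $\theta/(b^+-b)$ from $b^+$
to $b$. The real numbers $\theta$ that keep all probabilities nonnegative form
a closed interval. Use an endpoint at which $\Phi$ is least. When the loop
ends, output $u(j)=\max\operatorname{supp}U_j'$ for every $j$.

\subsection{Anchor list ({\sc al})}

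This is the algorithm of Theorem~\ref{thm:two} for $l\ge1$. It lists candidate
anchors and runs {\sc sr} at each of them. For a fixed positive integer $g$ put
\[
\delta=1/g,\qquad r=2gl,\qquad Q=2g^3,\qquad K=g(Q+1)^2 .
\]
Guess data vectors $y_1,\dots,y_g$, with repetitions allowed. Guess also a
number $a=tw$, where $t\in\{1,\dots,m\}$ and $w\ge0$ is the difference of two,
possibly equal, data values at one position. Let $h=\delta a/r$.

The \emph{spread} of position $j$ is $\max_sy_s(j)-\min_sy_s(j)$. Let $P$
consist of the $\min\{r,m\}$ positions of largest spread. The \emph{menu} of
$j\in P$ consists of the at most $K$ intervals
\[
[\,y_s(j)-uh,\ y_s(j)+vh\,],\qquad 1\le s\le g,\quad u,v\in\{0,\dots,Q\}.
\]
A \emph{selection} takes one interval from each menu. Compute the family of
selections given by Lemma~\ref{lem:select}. For each of them, list the anchor
that equals the left endpoint of the selected interval at $j\in P$, and
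$y_1(j)$ at $j\notin P$.

\subsection{Growth and branching ({\sc gb})}

This is the algorithm of Theorem~\ref{thm:fpt} for $l\ge1$; the case $l=0$ is
trivial. First look for a solution of size zero, that is, a point within
Hamming distance $l$ of all data vectors. The algorithm of \cite{GNR} does this
over any alphabet in time $(l+1)^{O(l)}|X|^{O(1)}$.

If there is none, guess a position $j_0$ and an interval $J$ of width $w>0$
between two data values at $j_0$. Then explore a search tree of depth $2l$. A
node is a pair $(c,F)$, where $c$ is a point and $F$ is a set of at most $l$
\emph{frozen} positions other than $j_0$. The root is $(x_1,\emptyset)$.

\emph{Growth.} Start with $I_{j_0}=J$, with $I_j=\emptyset$ for $j\in F$, and
with $I_j=\{c(j)\}$ elsewhere. While some data vector $x$ has an error set $E$
with $|E|>l$, perform a \emph{step}: extend every $I_j$ with
$j\in E\setminus F$ towards $x(j)$ at unit speed, until one of them reaches its
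target. For every $j\in E$, the step records a \emph{mark} $(j,x(j))$ whose
weight is the duration of the step. Each step covers a new data entry, so there
are at most $nm$ steps. Finally set $I_j=\{c(j)\}$ for $j\in F$. The result is
a $(0,l)$-area.

\emph{Branching.} Consider each \emph{level} $L=2^sw/3$, where $s\ge0$ is an
integer and $L\le2(l+1)^2mw$. Take the marks recorded until their total weight
reaches $L$, cutting the last step short if necessary. If $L$ is never reached,
take all marks. Sort them lexicographically and lay them out from $0$ as
consecutive half-open segments whose lengths are their weights. Select the
marks whose segments contain a multiple of $L/(2(l+1)^3)$. A selected mark
$(j,v)$ with $j\ne j_0$ gives a child as follows.
\begin{itemize}
\item If $j\notin F$ and $|F|<l$, add $j$ to $F$.
\item If $j\in F$, remove $j$ from $F$ and set $c(j)=v$.
\end{itemize}

\section{Concluding remarks}\label{sec:concl}

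The losses caused by the two budgets of a confidence area do not multiply: the
ratio is determined by the tighter budget. Optimizing both endpoints increases
the running time, but it leaves the ratio essentially unchanged.

Two issues remain open. Without slack and with $k>l$, we do not know the best
ratio; for $l=0$ this question includes minimum $k$-union. Also, the polynomial
in Theorem~\ref{thm:two} has a very high degree, and a practical algorithm with
a comparable guarantee would be useful.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:one}}

We first consider any guess of {\sc sr} for which the linear program is
feasible.

\begin{Lemma}\label{lem:start}
Before rounding, $\Phi\le k\lambda/(\lambda-1)+ne^{1-\lambda}$. If
$\lambda\ge\rho^*$, then also $\Phi<k'+1$.
\end{Lemma}
\begin{proof}
Fix $i$, omit it from the notation, and let $t=|T|$. On $T$ we have
$p(j)=\lambda q(j)$. By \eqref{eq:lp}, $\sum_{j\in T}(z-q(j))\le lz$. Hence
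\[
\sum_{j\in T}p(j)\ge\mu(t-l)=\mu d .
\]
In the third case of \eqref{eq:phi} we have $t\ge l'+1$ and $\mu\ge1$. The
expression $t-\mu(t-l)$ is then nonincreasing in $t$, so
\[
\Phi_i\le\frac{t-\mu(t-l)}{l'+1}\le1-\frac{\mu}{\rho(l,l')}\le1-z .
\]
In the fourth case, $d=1$ gives $\Phi_i\le e^{-\mu}$. For $d\ge2$ we use
$(d/(d-1))^{d-1}\le e$ and $\mu e^{1-\mu}\le1$ to get
\[
\Phi_i\le s^{1-d}e^{-(1-s)\mu d}
=\Big(\frac d{d-1}\Big)^{d-1}\big(\mu e^{1-\mu}\big)^{d-1}e^{-\mu}
\le e^{1-\mu}.
\]
Put $\kappa=\lambda/(\lambda-1)$. For $z\in[1/\lambda,1]$ we have
$e^{1-\lambda z}\le\kappa(1-z)+e^{1-\lambda}$, because the left side is convex
and the inequality holds at both endpoints. In the second case of
\eqref{eq:phi} we have $z<1/\lambda$, so $\Phi_i=1<\kappa(1-z)$. Thus
$\Phi_i\le\kappa(1-z_i)+e^{1-\lambda}$ in every case. Summing over $i$ proves
the first claim.

If $\lambda\ge\rho^*$, the fourth case does not occur. Every nonzero $\Phi_i$
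is then strictly less than $\kappa(1-z_i)$. Hence $\Phi=0$ or $\Phi<\kappa k$.
Finally, $\lambda\ge\rho(k,k')$ is equivalent to $\kappa k\le k'+1$.
\end{proof}

\begin{Lemma}\label{lem:pipage}
Rounding takes polynomial time. Its output has size at most
$w+\sum_j\E U'_j$ and satisfies $f\le\Phi$, where both bounds are evaluated
before rounding.
\end{Lemma}
\begin{proof}
A move preserves $\sum_j\E U'_j$. Every $p_i(j)$ is affine in $\theta$. It is
nondecreasing at the first chosen position, nonincreasing at the second, and
constant elsewhere. All factors in \eqref{eq:phi} are nonnegative, so each
$\Phi_i$ is a polynomial of degree at most two in $\theta$ with a nonpositive
quadratic coefficient. Thus $\Phi$ is concave in $\theta$, and the move does
not increase it.

Each move removes a support point and adds none, so there are at most $m(n+1)$
moves. If we scale the data to integers, a move multiplies a common denominator
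of the probabilities by at most one difference $a^+-a$ or $b^+-b$. All bit
lengths therefore stay polynomial.

After the loop at most one $U'_j$ is nonconstant. Its position is outside $G$,
so its values are at most $w$. Replacing it by its largest value adds at most
$w$ to the size and does not increase $\Phi$.

Now all $p_i(j)$ are $0$ or $1$. We have $p_i(j)=1$ for $j\notin T_i$, because
supports have only shrunk. Suppose that $x_i$ has error greater than $l'$. Then
at least $l'+1$ positions of $T_i$ have $p_i(j)=0$, and at most $d_i-1$ have
$p_i(j)=1$. The first case of \eqref{eq:phi} is excluded, and each of the other
cases gives $\Phi_i\ge1$.
\end{proof}

The two lemmas prove (i) and (ii) for every guess that is not skipped. To bound
the size, consider the guess in which $G$ carries the largest bounds of the
optimum. If $G$ contains all positions, the output is the optimum. Otherwise
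the sum $A_G$ of the guessed bounds satisfies
$(\lambda-1)A_G\ge(\lambda-1)|G|w\ge w$. The optimum is feasible for
\eqref{eq:lp}, with $z_i=1$ for the inliers and $z_i=0$ for the other vectors.
Scaling leaves the positions of $G$ unchanged and gives
$\E U'_j\le\lambda\E U_j$ elsewhere. The output therefore has size at most
\[
w+A_G+\lambda(\OPT-A_G)\le\lambda\,\OPT .
\]
There are at most $(m(n+1))^{|G|}$ guesses, which gives the running time. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

Take $l'=l$ throughout. Part (a) is trivial for $k=l=0$, and otherwise it
follows from (i) with $\lambda=\max\{k,l\}+1\ge2$. For (c), let $\lambda$ be
the stated ratio. The last two terms in (ii) are then each at most
$\varepsilon k/2$.

For (b), let $b=\lceil\sqrt k\rceil$ and
$\lambda=1+\max\{1,b,\min\{l,\lceil\ln n\rceil\}\}$. If $\lambda\ge l+1$, then
(i) applies with $k'=k+b$. Otherwise $\lambda\ge1+\ln n$, and (ii) gives
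$f\le k+b+1$. While more than $k$ vectors have error greater than $l$, choose
among them one whose $m-l$ smallest entries have the least sum, and raise the
bounds to cover those entries. One of these vectors is an inlier, so this adds
at most $\OPT$ to the size. It happens at most $b+1$ times, and the ratio is at
most $\lambda+b+1$.

In the two-sided problem, every $I_j^*$ contains a data value. Replacing at
most $l$ entries of an inlier by data values thus gives a point of the optimal
area. We anchor at each of the at most $n(nm+1)^l$ points that arise in this
way from a data vector, and return the smallest result. \qed

\medskip\noindent\emph{Partial set multicover.}
The estimates for (ii) treat each vector separately, so they remain valid if
$l=l'$ depends on $i$. Let $x_i(j)$ be the cost of set $j$ if it contains
element $i$, and $0$ otherwise. Let $l_i$ be the number of sets that contain
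$i$ minus the requirement of $i$, and delete the elements with $l_i<0$. Suppose
that a fraction $\beta$ of the $n$ original elements must be fully covered. By
(ii) we fall short by at most $2n/(\lambda-1)$ elements. So we fully cover at
least $(1-\varepsilon)\beta n$ elements at cost at most
$(1+2/(\beta\varepsilon))\OPT$.

\subsection{Proof of Theorem~\ref{thm:two}}

Let $l\ge1$. The size of a selection and the errors in it refer to the
positions of $P$ only.

\begin{Lemma}\label{lem:select}
For fixed $g$ and any guess of {\sc al}, one can compute in polynomial time a
family of selections with the following property. Any selection $\sigma$ can be
replaced by a member of the family so that the size grows by at most
$\delta a$ and the error of every data vector grows by at most $3\delta l$.
\end{Lemma}
\begin{proof}
If $l<4g^5\ln(2n+2)$, the number of selections is at most $K^r$, which is
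polynomial in $n$. We take all of them.

Otherwise, consider vectors indexed by the pairs $(j,I)$ with $j\in P$ and $I$
in the menu of $j$. Let $\chi$ be the indicator vector of $\sigma$, and let
$b_i$ indicate the pairs with $x_i(j)\notin I$. The error of $x_i$ in $\sigma$
is $\langle b_i,\chi\rangle$. Moreover $\|\chi\|^2\le r$ and
$\|b_i\|^2\le rK$.

Put $\gamma=\delta l/(rK)$ and start with $v=0$. While
$|\langle b_i,\chi-v\rangle|>\delta l$ for some $i$, add $\pm\gamma b_i$ to
$v$, using the sign of this inner product. This decreases $\|\chi-v\|^2$ by
more than $2\gamma\delta l-\gamma^2rK=\delta^2l^2/(rK)$. The process therefore
stops after at most $r^2K/(\delta l)^2=4g^4K$ additions. At that point
$|\langle b_i,\chi-v\rangle|\le\delta l$ for all $i$.

The algorithm does not know $\sigma$. It tries every sum $v$ of at most $4g^4K$
terms $\pm\gamma b_i$, of which there are at most $(2n+1)^{4g^4K}$. For each
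$v$ it solves a linear program for a vector $\pi$ that consists of one
distribution on each menu. The program minimizes the expected size subject to
$\langle b_i,\pi\rangle\le\langle b_i,v\rangle+\delta l$ for all $i$. For the
$v$ constructed above, $\chi$ is feasible. The expected size under $\pi$ is
then at most the size of $\sigma$, and
$\langle b_i,\pi\rangle\le\langle b_i,\chi\rangle+2\delta l$.

Draw the intervals independently according to $\pi$. Menu intervals have width
at most $2Qh=2ga/l$. Hence the $n$ errors, and the size divided by $2ga/l$, are
sums of at most $r$ independent variables in $[0,1]$. (If $a=0$, the size is
zero and is left out.) By Hoeffding's inequality, the probability that one of
these sums exceeds its mean by more than $\tau=\delta^2l/2$ is at most
\[
(n+1)e^{-2\tau^2/r}=(n+1)e^{-l/(4g^5)}\le1/2 .
\]
The method of conditional expectations, applied to the exponential moments
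behind this bound~\cite{Rag}, finds an outcome with no such deviation in
polynomial time. We add this outcome to the family. Since $\tau\le\delta l$ and
$\tau\cdot2ga/l=\delta a$, it has the required properties.
\end{proof}

\begin{Lemma}\label{lem:anchor}
Let $l_1=\lfloor(1+5\delta)l\rfloor$. Some anchor listed by {\sc al} lies in a
$(k,l_1)$-area of size at most $(1+7\delta)\OPT$.
\end{Lemma}
\begin{proof}
The largest width $w$ in the optimum satisfies $w\le\OPT\le mw$. So one of the
guesses has $\OPT\le a\le2\,\OPT$.

Write $D(x)$ for the error set of $x$ in the optimum. Choose any inlier $y_1$
and put $D=D(y_1)$. While some inlier $x$ has $|D\setminus D(x)|>\delta l$,
take $x$ as the next vector $y_s$ and replace $D$ by $D\cap D(x)$. This happens
fewer than $g$ times, and we fill the tuple by repetition. Now
$|D\setminus D(x)|\le\delta l$ for every inlier $x$. For every $j\notin D$, the
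interval $I_j^*$ contains some $y_s(j)$.

Every position outside $P$ has spread at most $\delta\,\OPT/l$. Indeed, if such
a position exists, then $|P|=2gl$. At least $gl$ positions of $P$ then lie in
no $D(y_s)$, and at each of them the spread is at most $|I_j^*|$. One of them
has spread at most $\OPT/(gl)$.

Call $j\in P$ \emph{wide} if $|I^*_j|>Qh=ga/l$. At most $\delta l$ positions
are wide. We modify the optimum as follows.
\begin{itemize}
\item If $j\in D$ or $j$ is wide, replace $I_j^*$ by $\{y_1(j)\}$. The error of
  an inlier grows by at most $2\delta l$ in total.
\item At the remaining $j\notin P$, extend $I_j^*$ to contain $y_1(j)$. At most
  $l$ intervals change, each by at most the spread. This adds at most
  $\delta\,\OPT$ to the size.
\item At the remaining $j\in P$, choose $s$ with $y_s(j)\in I_j^*$ and round
  both endpoints outwards to obtain a menu interval. This adds at most
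  $2rh=2\delta a\le4\delta\,\OPT$.
\end{itemize}
The intervals on $P$ now form a selection, which we replace as in
Lemma~\ref{lem:select}. The resulting area contains a listed anchor and has
size at most $(1+7\delta)\OPT$. Every inlier has error at most
$(1+5\delta)l$ in it.
\end{proof}

We may decrease $\varepsilon$ and $\eta$ to make them rational. Choose $g$ so
that $5\delta<\varepsilon$ and
$(1+7\delta)/(1-5\delta/\varepsilon)\le1+\eta$. Then $l_1\le l'$. Since
$l'+1-l>\varepsilon l$,
\[
l'+1-l_1\ge(1-5\delta/\varepsilon)(l'+1-l).
\]
So $\lambda=\rho^*/(1-5\delta/\varepsilon)$ is at least $\rho(k,k')$ and at
least $\rho(l_1,l')$. Also $\lambda-1\ge5\delta/\varepsilon$, which is a
positive constant. At every listed anchor we apply Theorem~\ref{thm:one} with
$l_1$ in place of $l$. All outputs are $(k',l')$-areas. By
Lemma~\ref{lem:anchor}, one of them has size at most
$\lambda(1+7\delta)\OPT\le(1+\eta)\rho^*\OPT$.

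If $l=0$, every inlier lies in the optimal area. It then suffices to anchor at
each data vector and use $\lambda=(1+\eta)\rho^*$. \qed

\subsection{Proof of Theorem~\ref{thm:fpt}}

Assume $\OPT>0$. Consider the guess of {\sc gb} in which $J=I^*_{j_0}$ is a
widest interval of the optimum, so that $\OPT\le mw$.

At a node $(c,F)$, call $j\ne j_0$ \emph{wrong} if $c(j)\notin I_j^*$. The node
is \emph{sound} if at most $l$ positions are wrong and every frozen position is
wrong. Its \emph{rank} is twice the number of wrong positions minus $|F|$.
Sound nodes have nonnegative rank, and the root is sound with rank at most
$2l$.

Call a mark $(j,v)$ \emph{useful} if $j$ is wrong and not frozen, or if $j$ is
frozen and $v\in I^*_j$. At a sound node, a selected useful mark gives a sound
child whose rank is smaller by one. The ratio $l+1$ therefore follows from the
next lemma.

\begin{Lemma}
At a sound node, either growth returns an area of size at most $(l+1)\OPT$, or
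the branching rule selects a useful mark.
\end{Lemma}
\begin{proof}
During growth we follow the continuous potential
\[
\Psi=\sum_j|I_j|-(l+1)\sum_j|I_j\cap I_j^*| .
\]
Initially $\Psi=-lw$. Whenever $\Psi\le0$, the size is at most $(l+1)\OPT$. So
assume that $\Psi>0$ at the end.

Consider a step with vector $x$ and error set $E$. Let $t=|E|\ge l+1$, and let
$u$ be the number of useful marks of the step. At the start of the step put
$Z=\{j:I_j\cap I_j^*=\emptyset\}$. Then $F\subseteq Z$, and all positions of
$Z$ are wrong.

For $j\in Z\setminus E$ we have $x(j)\in I_j$, and hence $x(j)\notin I_j^*$.
Since $x$ is an inlier, at least $t-l+|Z\setminus E|$ positions $j\in E$
satisfy $x(j)\in I_j^*$. At most $u$ of them lie in $Z$, because each such
position gives a useful mark. At each of the others, $I^*_j$ contains both
$x(j)$ and a point of $I_j$, so $I_j$ grows inside $I_j^*$. Throughout the
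step, the derivative of $\Psi$ thus satisfies
\begin{align*}
\Psi'&\le t-|F|-(l+1)\big(t-l+|Z\setminus E|-u\big)\\
&=-l(t-l-1)-|F|-(l+1)|Z\setminus E|+(l+1)u .
\end{align*}
If $Z=\emptyset$, the same count holds without the term $u$, and it gives
$\Psi'\le0$. If $Z\ne\emptyset$, then $|F|+|Z\setminus E|+u\ge1$, since any
$j\in Z$ is frozen, lies outside $E$, or gives a useful mark. Together with
$l(t-l-1)+1\ge t-l\ge t/(l+1)$, this yields
\begin{equation}\label{eq:rate}
\Psi'\le(l+2)u-\frac t{l+1}.
\end{equation}

Stop at the first moment when $\Psi=0$. The set $Z$ only shrinks, and $\Psi$
cannot increase once a step starts with $Z=\emptyset$. Hence \eqref{eq:rate}
holds up to this moment. Let $M$ be the weight of all marks so far, and let
$M_u$ be the weight of the useful ones. Integrating \eqref{eq:rate} gives
$lw\le(l+2)M_u-M/(l+1)$. Consequently
\[
M\ge M_u\ge w/3,\qquad M_u>\frac M{(l+1)(l+2)} .
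\]
In each step the weight grows at rate $t$ and the size at rate
$t-|F|\ge t/(l+1)$. Therefore $M\le(l+1)^2\OPT\le(l+1)^2mw$, and there is a
level $L$ with $M\le L\le2M$.

Useful marks occur at no more than $l$ positions. Among the marks taken at
level $L$, the useful marks at one of these positions thus have weight greater
than
\[
\frac M{l(l+1)(l+2)}\ge\frac L{2(l+1)^3}.
\]
They are consecutive in lexicographic order, because they are either all marks
at this position $j$, or all marks at $j$ with value in the interval $I_j^*$.
So one of them is selected.
\end{proof}

A node has $O(l^3\log m)$ children and is processed in polynomial time. Since
$(\ln m)^{2l}\le(2l)!\,m$, the tree has at most $(l+1)^{O(l)}m$ nodes. There
are at most $mn^2$ guesses $(j_0,J)$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

In (a) and (b) we construct $0/1$ data and add $k'+1$ zero vectors. For a set
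$S$ of positions, consider the one-sided area whose upper bound is the
indicator of $S$. It has size $|S|$, and the error of a vector is its number of
ones outside $S$. Conversely, given any $(k',l')$-area, let $S=\{j:1\in I_j\}$.
The error of a vector is at least its number of ones outside $S$. The zero
vector has error at most $l'$, so the size is at least $|S|-l'$. The same
reductions therefore work for both versions of the problem.

\medskip\noindent\emph{Part (a).}
Bansal and Khot~\cite{BK} show that under the UGC, for all $r\ge2$ and
$\delta>0$, it is NP-hard to distinguish the following cases for an $r$-uniform
hypergraph on $N$ vertices.
\begin{itemize}
\item There are disjoint vertex sets $V_1,\dots,V_r$, each of size at least
  $(1-\delta)N/r$, such that every edge has at most one vertex in each of them.
\item Every vertex cover has at least $(1-\delta)N$ vertices.
\end{itemize}
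Let $r=l'+1$, and take $k'+1$ copies of the incidence vector of each edge. In
the first case, let $S$ be the complement of $V_1\cup\dots\cup V_l$. This shows
that $\OPT\le(1-l/r+\delta)N$. In the second case, every edge has error at most
$l'=r-1$ in any $(k',l')$-area. So $S$ is a vertex cover, and the size is at
least $(1-\delta)N-l'$. For small $\delta$ and large $N$, the quotient is
arbitrarily close to $r/(r-l)=\rho(l,l')$.

\medskip\noindent\emph{Part (b).}
Manurangsi~\cite[Lemma~9]{Man} shows that under the SSEH, for every $\delta>0$,
the following is NP-hard. Given a bipartite graph with $N$ vertices on each
side, distinguish the case that it contains
$K_{(1/2-\delta)N,(1/2-\delta)N}$ from the case that it contains no
$K_{\delta N,\delta N}$. Let $Y$ be the $N\times N$ matrix with ones at the
non-edges and zeros elsewhere.

Say that a set of rows \emph{reaches} the columns in which it has a one. Call a
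$0/1$ matrix \emph{$\gamma$-expanding} if every set of rows of density at least
$\gamma$ reaches more than a $1-\gamma$ fraction of the columns. In the second
case above, $Y$ is $\delta$-expanding.

\begin{Lemma}\label{lem:tensor}
If $Y$ and $Y'$ are $\gamma$-expanding, then $Y\otimes Y'$ is
$3\gamma$-expanding.
\end{Lemma}
\begin{proof}
Let $R$ be a set of rows $(a,a')$ of density at least $3\gamma$. Let $R_1$ be
the set of those $a$ whose fiber $\{a':(a,a')\in R\}$ has density at least
$\gamma$. Then $R_1$ has density at least $2\gamma$. Each of these fibers
misses less than a $\gamma$ fraction of the columns $b'$ of $Y'$. By Markov's
inequality, more than a $1-2\gamma$ fraction of the $b'$ are reached by at
least half of these fibers. For each such $b'$, the corresponding rows $a$ have
density at least $\gamma$. Hence $R$ reaches $(b,b')$ for more than a
$1-\gamma$ fraction of the $b$.
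\end{proof}

Choose an integer $t\ge1$ and a multiple $\beta$ of $2^{-t}$ such that
$\varepsilon/(1+\varepsilon)<\beta<1$ and $1/\beta>1+1/\varepsilon-\eta$. Then
$(1+\varepsilon)(1-\beta)<1$. For all small enough $\delta$ we thus have
\[
(1+\varepsilon)(1-\beta+t\delta)\le1-3^t\delta .
\]
The data are the rows of $Y^{\otimes t}$, with every column repeated $C>l'$
times. Put $k=\lfloor(1-\beta+t\delta)N^t\rfloor$ and
$k'=\lfloor(1+\varepsilon)k\rfloor$.

In the first case, for large $N$, there is a set $R_0$ of rows of $Y$ whose
ones all lie in a set $S_0$ of columns, and both sets have density within
$\delta$ of $1/2$. Give the row $(a_1,\dots,a_t)$ the \emph{pattern}
$\{s:a_s\in R_0\}$, and give the column $(b_1,\dots,b_t)$ the pattern
$\{s:b_s\in S_0\}$. If their entry is one, the pattern of the row is contained
in that of the column.

Let $\mathcal U$ consist of the first $\beta2^t$ subsets of $\{1,\dots,t\}$ in
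an order of decreasing cardinality. This family is closed under supersets. The
fractions of rows and of columns with pattern in $\mathcal U$ are both within
$t\delta$ of $\beta$. Let $S$ consist of all copies of these columns. Every row
with pattern in $\mathcal U$ then has error zero, and at most $k$ other rows
remain. So $\OPT\le(\beta+t\delta)CN^t$.

In the second case, $Y^{\otimes t}$ is $3^t\delta$-expanding by
Lemma~\ref{lem:tensor}. In any $(k',l')$-area, at least
$N^t-k'\ge3^t\delta N^t$ of its rows have error at most $l'$. Every column that
they reach has at least $C-l'$ copies in $S$. The size is therefore at least
$(C-l')(1-3^t\delta)N^t-l'$. For small $\delta$ and large $C$, the quotient is
arbitrarily close to $1/\beta$.

\medskip\noindent\emph{Part (c).}
Encode the letters of a \textsc{Closest-String} instance with radius $l$ as
distinct integers. The instance has a solution if and only if $\OPT=0$, and an
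algorithm with any finite ratio decides this. \textsc{Closest-String} is
NP-hard~\cite{FL}. Under the ETH it cannot be solved in time
$2^{o(l\log l)}|X|^{O(1)}$ \cite[Theorem~3.1]{LMS}. \qed

\end{document}
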